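# THE PRICE OF OVERESTIMATING THE HESSIAN IN THE RANDOMIZED SR1 UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized symmetric rank-one (SR1) update was recently shown to have an implicit bias towards large eigenvalues. Started from $0\preceq B_0\preceq A$, it approximates $A$ to spectral error $\tilde{\mathcal O}(\operatorname{Tr}(A)/k)$ in $k$ steps, in any dimension. We ask how much of this bias survives when the ordering is violated, and give a sharp answer for Gaussian directions. Let $T_+$ and $T_-$ be the traces of the positive and negative parts of $A-B_0$. With probability at least $1-p-e^{-k/16}$,
$$\|A-B_k\|\le \frac{8(T_++T_-)}{k}+\frac{\sqrt{T_+T_-}}{p}.$$
The second term does not decay with $k$, and its constant $1$ is optimal. In the worst case, overestimating $A$ by a factor $1+\eta$ costs $\sqrt\eta\operatorname{Tr}(A)$, and a single overestimated direction slows the rate from $1/k$ to $1/\sqrt k$. The main tool is a sharp eigenvalue-counting estimate for the compression of a symmetric matrix to a random subspace. We also show that an imaginary shift in the SR1 denominator restores the rate $1/k$ without any ordering.

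## 1 INTRODUCTION

We study how the randomized SR1 update learns a symmetric matrix $A\in\mathbb R^{d\times d}$, typically a Hessian, from random directions $s_k$:
$$B_{k+1}=B_k+\frac{R_ks_ks_k^\top R_k}{s_k^\top R_ks_k},\qquad R_k=A-B_k. \tag{1}$$
The update recovers $A$ after $d$ steps, but in high dimension the relevant regime is $k\ll d$. The paper *Implicit Bias of Hessian Approximation in Regularized Randomized SR1 Method*, cited as [IB], shows that in this regime the update removes the large eigenvalues of $R_k$ first. If $0\preceq B_0\preceq A$, then $\|R_k\|=\tilde{\mathcal O}(\operatorname{Tr}(R_0)/k)$ with high probability. This lets a regularized SR1 method decrease its damping like $1/k$, which gives a dimension-free $\tilde{\mathcal O}(1/k^2)$ rate.

The hypothesis $B_0\preceq A$ is easy to violate. It fails for the usual initialization $B_0=bI$ as soon as $b>\lambda_{\min}(A)$, and it can fail whenever the curvature decreases along the iterates. For this reason [IB] shrinks $B_k$ each time the target Hessian changes. Yet SR1 is traditionally valued for tolerating indefinite matrices. This raises a question: **does the implicit bias survive a slight overestimate of the Hessian, and what does the overestimate cost?**

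One might expect a cost proportional to the overestimate. It is proportional to its square root. The table gives the worst-case error at step $k$, up to constants, at a fixed high confidence level. The first row is known. We prove the upper and lower bounds in the other two.

| Initial condition | Worst-case spectral error |
|---|---|
| $0\preceq B_0\preceq A$ | $\operatorname{Tr}(A)/k$ |
| $0\preceq B_0\preceq(1+\eta)A$, with $\eta\le1$ | $\operatorname{Tr}(A)\,(1/k+\sqrt\eta)$ |
| $R_0$ has $q$ negative eigenvalues, with $1\le q\le k/16$ | $\Vert R_0\Vert_*\sqrt{q/k}$ |

Thus the rate $1/k$ tolerates a relative overestimate only of order $1/k^2$. The dependence on the failure probability $p$ also changes, from logarithmic to $1/p$.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main bounds and outlines their proofs. Section 5 draws consequences for the regularized SR1 method, and Section 6 lists limitations. Full proofs are in the appendix.

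## 2 RELATED WORK

**Quasi-Newton methods.** Conn et al. (1991) prove convergence of SR1 matrices without an ordering. They assume a lower bound on the denominators and uniformly linearly independent steps, so their result needs at least $d$ steps. The explicit rates of Lin et al. (2022), Ye et al. (2021) and [IB] keep the error semidefinite through a correction step of the kind introduced by Rodomanov & Nesterov (2021). We treat indefinite errors for every $k$, with no assumption on the denominators.

**Nyström approximation.** For a fixed target, $B_k-B_0$ is the Nyström approximation of $R_0$, by the compact form of SR1 (Byrd et al., 1994). For $R_0\succeq0$ and Gaussian directions, the rate $1/k$ and its refinement by effective dimension are therefore known (Gordon, 1988; Halko et al., 2011; Frangella et al., 2023), and we claim nothing new in that case.

The closest work on the indefinite case is by Nakatsukasa & Park (2023). They show through examples and experiments that the plain method is unstable, and they analyze a variant with a projected core matrix. Chen et al. (2026) replace the core by a sketched least-squares solution, and Bhattacharjee et al. (2026) truncate it. These guarantees all concern modified methods. To our knowledge, ours are the first matching bounds for the plain Gaussian method on indefinite matrices.

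**Random matrices.** Bounds on the mean number of eigenvalues in an interval are called Wegner estimates. Aizenman et al. (2017) prove one of optimal order for additive Gaussian perturbations. For random compressions, Meckes & Meckes (2011) control the global spectral distribution, whereas we need the scale of a single eigenvalue. Our proof uses three known devices:

- counting zeros of a trigonometric polynomial along a rotation, as in Kane (2011);
- averaging over Gaussian test vectors, as in Sankar et al. (2006) and Aizenman et al. (2017);
- bounding second moments by interlacing, as in Combes et al. (2009).

## 3 PRELIMINARIES

### 3.1 NOTATION AND SETTING

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The matrices $A$ and $B_0$ are real symmetric, and the $s_k$ are independent $\mathcal N(0,I_d)$ vectors. If $R_k=0$, we set $B_{k+1}=B_k$. A nonzero quadratic form vanishes only on a null set, so (1) is almost surely well defined.

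Let $\lambda_1,\dots,\lambda_n$ be the nonzero eigenvalues of $R_0$. For $\mu>0$, put
$$T_\pm=\sum_{\pm\lambda_i>0}|\lambda_i|,\qquad T=T_++T_-=\|R_0\|_*,\qquad d_\pm(\mu)=\sum_{\pm\lambda_i>0}\frac{|\lambda_i|}{|\lambda_i|+\mu}.$$
The numbers $d_\pm(\mu)$ are the effective dimensions, at scale $\mu$, of the underestimated and overestimated parts of $A$.

### 3.2 SR1 AS A RANDOM COMPRESSION

Every $R_k$ vanishes on $\ker R_0$ and depends only on the projections of the directions onto the range of $R_0$. In the analysis we may therefore take $R_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $s_k\sim\mathcal N(0,I_n)$. Write
$$H=R_0^{-1}=\operatorname{diag}(h_1,\dots,h_n),\qquad S=[s_0,\dots,s_{k-1}].$$
The next lemma is a form of the classical Schur complement identity.

**Lemma 1.** *Almost surely, $R_k=0$ for $k\ge n$, and for $k<n$,*
$$R_k=U(U^\top HU)^{-1}U^\top,$$
*where the columns of $U$ are an orthonormal basis of $\ker S^\top$.*

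*Proof.* Induction on (1) gives $R_kS=0$ and $R_k=R_0-R_0SCS^\top R_0$ for some matrix $C$. The first identity settles the case $k\ge n$, and otherwise gives $R_k=UQU^\top$ for some $Q$. The second gives $R_kHU=U$. Hence $QU^\top HU=I$. ∎

The eigenvalues of $U^\top HU$ are the *Ritz values* of $H$ on a uniformly random subspace of codimension $k$. The SR1 error is large exactly when a Ritz value is close to zero.

## 4 SPECTRAL ANALYSIS OF AN INDEFINITE ERROR

### 4.1 MOTIVATION AND MAIN RESULTS

We begin with a heuristic, which is not used in the proofs. In [IB], the implicit bias is explained by freezing the denominator of (1) at a constant $\tau>0$. An eigenvalue $\lambda$ of the error then follows
$$\dot x=-x^2/\tau,\qquad x(k)=\frac{\lambda}{1+\lambda k/\tau}.$$
For $\lambda>0$ the solution stays below $\tau/k$. For $\lambda<0$ it blows up at time $\tau/|\lambda|$, so making an overestimate smaller only postpones its effect. The randomness of the directions cuts off this blow-up, and our main theorem determines at what height.

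**Theorem 1.** *For all symmetric $A,B_0$, all $k\ge1$ and all $t>0$,*
$$\mathbb P\Big(\|R_k\|>\frac{8T}{k}+t\Big)\le\frac{\sqrt{T_+T_-}}{t}+e^{-k/16}, \tag{2}$$
$$\mathbb P\big(\|R_k\|>\|R_0\|+t\big)\le\frac{\sqrt{T_+T_-}}{t}. \tag{3}$$
*Moreover, if $d_+(\mu)+d_-(\mu)\le k/16$, then*
$$\mathbb P\big(\|R_k\|>\mu+t\big)\le\frac{2\mu\sqrt{d_+(\mu)\,d_-(\mu)}}{t}+e^{-k/16}. \tag{4}$$

**Corollary 1.** *Let $0<p<1$. Each of the following bounds holds with probability at least $1-p-e^{-k/16}$.*

1. *If $0\preceq B_0\preceq(1+\eta)A$ with $0\le\eta\le1$, then $\|R_k\|\le\operatorname{Tr}(A)\big(\frac8k+\frac{\sqrt\eta}{2p}\big)$.*
2. *If $R_0$ has at most $q$ negative eigenvalues, then $\|R_k\|\le T\big(\frac{16}k+\frac8p\sqrt{q/k}\big)$.*
3. *Let $\tau_r$ be the sum of all but the $r\ge1$ largest $|\lambda_i|$. If $k\ge32r$, then $\|R_k\|\le\tau_r\big(\frac1r+\frac2p\big)$.*

With $B_0=0$, part 3 bounds the error of the plain Nyström method on any symmetric matrix in terms of its best rank-$r$ nuclear-norm error.

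A term of order $T/k$ is necessary, as $R_0=I_{k+1}$ shows. The next theorem shows that the new terms are necessary too.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for $0<p\le c$.*

1. *If $C/k^2\le\eta\le1$, there are $d$, $A\succ0$ and $B_0=bI$ with $0\prec B_0\preceq(1+\eta)A$ such that, with probability at least $p$,*
$$\|R_k\|\ge-\lambda_{\min}(B_k)\ge c\operatorname{Tr}(A)\sqrt\eta/p.$$
2. *If $1\le q\le k/16$, there is an $R_0$ with exactly $q$ negative eigenvalues such that $\|R_k\|\ge cT\sqrt{q/k}/p$ with probability at least $p$.*
3. *Both (2) and (3) become false if $\sqrt{T_+T_-}$ is multiplied by any constant smaller than $1$.*

### 4.2 PROOF SKETCH

**Stage 1: a small Ritz value requires cancellation.** By Gordon's theorem, with high probability every unit vector $u\in\ker S^\top$ satisfies $u^\top|H|u\ge k/(8T)$. If $H\succ0$, this already gives the rate $1/k$. In general, it shows that $u^\top Hu$ can be small only when its positive and negative parts are both large and nearly equal.

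**Stage 2: cancellation is unlikely.** Rotate the subspace in a plane spanned by a positive and a negative direction of $H$. This preserves its distribution, and over a full turn the Ritz values cross a generic level at most four times. If the plane is drawn at random with suitable weights, every Ritz value produced by cancellation moves quickly on average. Ritz values that move quickly and cross each level rarely cannot spend much time near zero.

Stage 2 alone yields a Wegner estimate that is uniform in the dimension of the subspace.

**Corollary 2.** *Let $H$ be any real symmetric matrix, with eigenvalues $h_i$, and let $0<\delta<\Delta=\min_i|h_i-x|$. On a uniformly random subspace of any dimension, the expected number of Ritz values of $H$ in $(x-\delta,x+\delta)$ is at most*
$$\frac{\delta}{1-\delta/\Delta}\Big(\sum_{h_i>x}\frac1{h_i-x}\Big)^{1/2}\Big(\sum_{h_j<x}\frac1{x-h_j}\Big)^{1/2}.$$

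For Theorem 2 we take $R_0$ with two distinct eigenvalues. The relevant Ritz values are then approximately $y-\omega_j$, where $y$ is a free parameter and the $\omega_j$ are Wishart eigenvalues. Averaging over $y$ finds an instance with enough Ritz values near zero in expectation. Stage 2 also bounds the second moment of their number, which turns this expectation into a probability.

## 5 CONSEQUENCES FOR THE REGULARIZED SR1 METHOD

### 5.1 THE ROLE OF THE CORRECTION STEP

The regularized method takes steps $-(B_k+\alpha_kI)^{-1}\nabla f(x_k)$. In the example of Theorem 2(1), the matrix $B_k+\alpha_kI$ has a negative eigenvalue with constant probability unless $\alpha_k=\Omega(\sqrt\eta\operatorname{Tr}A)$. This happens on a strongly convex quadratic with a scalar initialization. Hence damping $\alpha_k=\tilde{\mathcal O}(\operatorname{Tr}(A)/k)$ can guarantee a positive definite model at step $k$ only when $\eta=\tilde{\mathcal O}(k^{-2})$.

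Overestimates also arise from $B_0=0$. The method of [IB] holds its target fixed over epochs. Its schedule allows a relative change of order $1/k$ between epochs, up to logarithms and problem constants. One such change, left uncorrected, is enough to lose the rate $1/k$.

**Proposition 1.** *Let $A=e_1e_1^\top+I_d/d$ and $A'=A-\frac2ke_1e_1^\top$. From $B_0=0$, take $k$ steps of (1) with target $A$, followed by $k$ steps with target $A'$. As $d\to\infty$ and then $k\to\infty$,*
$$\sqrt k\,\|A'-B_{2k}\|\longrightarrow\frac1{2|Z|}\quad\text{in distribution},\qquad Z\sim\mathcal N(0,1).$$

Multiplying $B_k$ by $1-2/k$ at the switch restores the ordering. Inequality (2) then gives $\|A'-B_{2k}\|\le16/k$ with probability at least $1-e^{-k/16}$.

### 5.2 AN UPDATE THAT NEEDS NO ORDERING

The correction step requires a bound on the relative overestimate, and it does not apply to indefinite targets. An alternative is to shift the denominator off the real axis:
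$$B_{k+1}=B_k+\frac{R_ks_ks_k^\top R_k}{s_k^\top R_ks_k+\mathrm i\sigma},\qquad R_k=A-B_k,\quad\sigma>0. \tag{5}$$
The iterates are complex symmetric. Each step still has rank one and uses one real product $As_k$.

**Theorem 3.** *For all real symmetric $A,B_0$, the update (5) is well defined. If $\sigma\ge T$, then for each $k\ge1$, with probability at least $1-2e^{-k/32}$,*
$$\|A-\operatorname{Re}B_k\|\le2^{13}\sigma/k.$$

With $M=S^\top R_0S$, the Woodbury identity gives $\operatorname{Re}B_k=B_0+R_0SM(M^2+\sigma^2I)^{-1}S^\top R_0$. Thus (5) is an online Tikhonov counterpart of the core truncations in Section 2.

## 6 DISCUSSION

The implicit bias of randomized SR1 depends on approaching the Hessian from one side. Without the ordering, the worst-case error acquires a heavy-tailed term whose scale is the geometric mean of the underestimate and the overestimate.

The results have three limitations. First, they use Gaussian directions, whereas [IB] allows independent coordinates with finite fourth moment. Some restriction is necessary, since for $R_0=\operatorname{diag}(1,-1)$ every sign vector makes the denominator vanish. Second, the hard instances depend on $k$ and $p$, and the lower bounds concern the Hessian model rather than the objective value. Third, apart from Proposition 1, the target is fixed. The corresponding law for a target that changes at every step remains open.

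## REFERENCES

[IB] Anonymous. Implicit bias of Hessian approximation in regularized randomized SR1 method. Manuscript.

M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.

R. Bhattacharjee, C. Musco, D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

R. Byrd, J. Nocedal, R. Schnabel. Representations of quasi-Newton matrices and their use in limited memory methods. *Math. Program.*, 1994.

Y. Chen, Y. Nakatsukasa, A. Narendran, T. Park. Nyström method for symmetric indefinite matrices. arXiv:2608.20531, 2026.

J.-M. Combes, F. Germinet, A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.*, 2009.

A. Conn, N. Gould, Ph. Toint. Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.*, 1991.

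K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

D. Lin, H. Ye, Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *JMLR*, 2022.

E. Meckes, M. Meckes. Another observation about operator compressions. *Proc. Amer. Math. Soc.*, 2011.

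Y. Nakatsukasa, T. Park. Randomized low-rank approximation for symmetric indefinite matrices. *SIAM J. Matrix Anal. Appl.*, 2023.

A. Rodomanov, Yu. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.*, 2021.

A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

F. Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931, 2016.

H. Ye, D. Lin, Z. Zhang, X. Chang. Explicit superlinear convergence rates of the SR1 algorithm. arXiv:2105.07162, 2021.

# Appendix

## A NOTATION AND STRUCTURE OF THE PROOFS

We use the reduction of Section 3.2. In Appendices B and D we assume $k<n$ and take $U$ to be a uniformly random orthonormal basis of $\ker S^\top$. Then $OU$ has the same law as $U$ for every fixed orthogonal matrix $O$.

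Let $x_l$ be the eigenvalues of $U^\top HU$, with measurably chosen orthonormal eigenvectors $v_l$. The *Ritz vectors* $u_l=Uv_l$ are unit vectors in $\ker S^\top$ with $u_l^\top Hu_l=x_l$. We write $|H|=\operatorname{diag}(|h_i|)$, and $\asymp$ denotes equality up to absolute constants.

The rotation estimate (Lemma 4, Appendix D) gives the counting estimate (Lemma 2). Lemma 2 gives Theorem 1 and, through Lemma 3, the first two parts of Theorem 2. Appendix E states the results quoted from the literature.

## B PROOFS FOR SECTION 4

### B.1 UPPER BOUNDS

Fix $\epsilon,t>0$ and $\mu\in(0,\infty]$, and put
$$w_i=|h_i|+\frac1\mu,\qquad\Sigma_\pm=\sum_{\pm h_i>0}\frac1{w_i},\qquad\nu=\Big(1+\frac\epsilon\mu\Big)\frac{\sqrt{\Sigma_+\Sigma_-}}{t}.$$
Thus $\Sigma_\pm=\mu d_\pm(\mu)$ for finite $\mu$, and $\Sigma_\pm=T_\pm$ for $\mu=\infty$. Let $N$ count the Ritz values in $J=\big(-\frac1{\epsilon+t},\frac1{\epsilon+t}\big)$. By Lemma 1, $N$ also counts the eigenvalues of $R_k$ of modulus greater than $\epsilon+t$. Define the event
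$$\mathcal E=\{u^\top|H|u\ge1/\epsilon\ \text{ for every unit vector }u\in\ker S^\top\}.$$

**Lemma 2.** *We have $\mathbb E[N\mathbf 1_{\mathcal E}]\le\nu$. If $\epsilon=\|R_0\|$, then $\mathcal E$ always holds and $\mathbb EN^2\le\nu(\nu+4)$.*

*Proof.* If $H$ is definite, then $N=0$ on $\mathcal E$, so assume it is indefinite. Below, $i$ ranges over indices with $h_i>0$ and $j$ over indices with $h_j<0$. Take $g\sim\mathcal N(0,I_n)$ independent of $U$, and set
$$a=\sum_i\frac{g_i}{\sqrt{w_i}}e_i,\qquad b=\sum_j\frac{g_j}{\sqrt{w_j}}e_j,\qquad\Omega=ab^\top-ba^\top.$$
Then $a\perp b$ and $\mathbb E\|a\|\|b\|\le\sqrt{\Sigma_+\Sigma_-}$.

**Step 1: the mean speed of a Ritz value.** For any unit vector $u$,
$$u^\top H\Omega u=\sum_{i,j}g_iX_{ij}g_j,\qquad X_{ij}=\frac{u_iu_j(|h_i|+|h_j|)}{\sqrt{w_iw_j}}.$$
Let $\sigma_m$ be the singular values of $X$, and let $z_m$ be independent standard Gaussians. Integrating first over the $g_i$, and then applying Jensen's inequality to the Euclidean norm, gives
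$$\mathbb E_g|u^\top H\Omega u|=\sqrt{\tfrac2\pi}\;\mathbb E\Big(\sum_m\sigma_m^2|z_m|^2\Big)^{1/2}\ge\frac2\pi\|X\|_F. \tag{6}$$

**Step 2: a lower bound on $\|X\|_F$.** Put
$$m_+=\sum_iu_i^2,\quad m_-=\sum_ju_j^2,\quad\beta_+=\sum_i|h_i|u_i^2,\quad\beta_-=\sum_j|h_j|u_j^2.$$
Then $m_++m_-=1$. Write $\beta=\beta_++\beta_-=u^\top|H|u$ and $x=\beta_+-\beta_-=u^\top Hu$. For the matrix $X'_{ij}=u_iu_j\sqrt{w_iw_j}$,
$$\langle X,X'\rangle=\beta_+m_-+\beta_-m_+\ge\min(\beta_+,\beta_-)=\frac{\beta-|x|}2,$$
$$\|X'\|_F=\sqrt{\Big(\beta_++\frac{m_+}\mu\Big)\Big(\beta_-+\frac{m_-}\mu\Big)}\le\frac{\beta+1/\mu}2.$$
By Cauchy–Schwarz, $\|X\|_F\ge(\beta-|x|)/(\beta+1/\mu)$. This ratio is nondecreasing in $\beta$. Hence, if $\beta\ge1/\epsilon$ and $x\in J$,
$$\|X\|_F\ge\gamma:=\frac{t}{(\epsilon+t)(1+\epsilon/\mu)}. \tag{7}$$

**Step 3: counting.** Let $Y=\sum_{l:\,x_l\in J}|u_l^\top H\Omega u_l|$. By (6) and (7), $\mathbb E_gY\ge\frac2\pi\gamma N\mathbf 1_{\mathcal E}$. Applying Lemma 4 for each fixed $g$ gives
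$$\frac2\pi\gamma\,\mathbb E[N\mathbf 1_{\mathcal E}]\le\mathbb EY\le\frac{2\sqrt{\Sigma_+\Sigma_-}}{\pi(\epsilon+t)},$$
which is the first claim.

If $\epsilon=\|R_0\|$, then $|H|\succeq I/\epsilon$, so $\mathcal E$ always holds. The same argument applied to $NY$ gives $\mathbb EN^2\le\nu(\mathbb EN+4)\le\nu(\nu+4)$. ∎

*Proof of Theorem 1.* By Lemma 2 and Markov's inequality,
$$\mathbb P(\|R_k\|>\epsilon+t)\le\nu+\mathbb P(\mathcal E^c).$$
Taking $\mu=\infty$ and $\epsilon=\|R_0\|$ proves (3).

For (2), take $\mu=\infty$ and $\epsilon=8T/k$. For (4), take $\epsilon=\mu$. In both cases,
$$(1/\epsilon+1/\mu)(\Sigma_++\Sigma_-)\le k/8.$$
Let $K$ be the set of unit vectors with $u^\top|H|u\le1/\epsilon$. If $K$ is empty, then $\mathcal E$ holds. Otherwise, every $u\in K$ satisfies $\sum_{i=1}^nw_iu_i^2\le1/\epsilon+1/\mu$, so Cauchy–Schwarz gives $\mathbb E\max_{u\in K}g^\top u\le\sqrt{k/8}$.

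Since $k/\sqrt{k+1}\ge2\sqrt{k/8}$, Lemma 5(1) with $z=\sqrt{k/8}$ shows that $\ker S^\top$ meets $K$ with probability at most $e^{-k/16}$. Thus $\mathbb P(\mathcal E^c)\le e^{-k/16}$. ∎

*Proof of Corollary 1.* (1) Let $P_\pm$ be the projections onto the positive and negative eigenspaces of $R_0$. Since $-\eta A\preceq R_0\preceq A$, we have $T_+\le\operatorname{Tr}(P_+A)$ and $T_-\le\eta\operatorname{Tr}(P_-A)$. Hence $T\le\operatorname{Tr}A$ and $\sqrt{T_+T_-}\le\frac12\sqrt\eta\operatorname{Tr}A$. Apply (2).

(2) For $\mu=16T/k$, we have $d_++d_-\le T/\mu=k/16$ and $d_-\le q$. Apply (4).

(3) If $\tau_r=0$, then $R_k=0$. Otherwise, $\mu=\tau_r/r$ gives $d_++d_-\le2r\le k/16$ and $2\mu\sqrt{d_+d_-}\le2\tau_r$. Apply (4). ∎

*Proof of Corollary 2.* The claim is trivial for the whole space. For a proper subspace, apply Lemma 2 to $H-xI$ with $\mu=\infty$, $\epsilon=1/\Delta$ and $t=1/\delta-1/\Delta$. ∎

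### B.2 LOWER BOUNDS

Fix $r\le k$ and $y>0$. For large $d$, consider
$$R_0=\operatorname{diag}\Big(\frac1yI_r,\ -\frac1{d-y}I_{d-r}\Big). \tag{8}$$
Then $\|R_0\|=1/y$ and $T_+=r/y$, while $T_-\to1$ as $d\to\infty$.

Let $E$ consist of the first $r$ columns of $I_d$, so that $H=(y-d)I+dEE^\top$. The matrix $G=E^\top S$ is an $r\times k$ standard Gaussian matrix. The spectrum of $U^\top EE^\top U$ consists of zeros together with the spectrum of
$$E^\top UU^\top E=I_r-G(S^\top S)^{-1}G^\top.$$
By Lemma 1, the eigenvalues of $R_k$ therefore include
$$\frac1{y-\omega_j^{(d)}},\qquad j=1,\dots,r, \tag{9}$$
where $\omega_j^{(d)}$ are the eigenvalues of $G(S^\top S/d)^{-1}G^\top$. Couple different dimensions by appending rows to $S$. By the law of large numbers, the $\omega_j^{(d)}$ converge almost surely to the eigenvalues $\omega_j$ of $GG^\top$.

**Lemma 3.** *Let $y_0,L,\kappa>0$ and $\rho=\sqrt{r/y_0}$. Suppose that*
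$$\mathbb E\,\#\{j:\omega_j\in[y_0,y_0+L]\}\ge\kappa\rho L.$$
*If $0<\delta\le\min(L,y_0/2,1/\rho)$, then there is $y\in[y_0,y_0+2L]$ such that, for all large $d$, the instance (8) satisfies*
$$\mathbb P\big(\lambda_{\max}(R_k)>1/\delta\big)\ge\kappa^2\rho\delta/50.$$

*Proof.* Each $\omega_j\in[y_0,y_0+L]$ lies in $(y-\delta,y)$ for a set of $y\in[y_0,y_0+2L]$ of length $\delta$. Averaging over $y$, we find one with
$$\mathbb E\,\#\{j:\omega_j\in(y-\delta,y)\}\ge\kappa\rho\delta/2.$$
Let $N_d$ count the eigenvalues of $R_k$ greater than $1/\delta$. By (9) and Fatou's lemma, $\liminf_d\mathbb EN_d\ge\kappa\rho\delta/2$.

Apply Lemma 2 with $\mu=\infty$, $\epsilon=1/y$ and $t=1/\delta-1/y\ge1/(2\delta)$. Then $N_d\le N$ and $\limsup_d\nu\le2\rho\delta\le2$. Hence $\limsup_d\mathbb EN_d^2\le12\rho\delta$. By Cauchy–Schwarz,
$$\liminf_d\mathbb P(N_d\ge1)\ge\liminf_d\frac{(\mathbb EN_d)^2}{\mathbb EN_d^2}\ge\frac{\kappa^2\rho\delta}{48}.\qquad∎$$

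*Proof of Theorem 2.* In parts 1 and 2 we apply Lemma 3 with an absolute constant $\kappa$ and with $\delta=50p/(\kappa^2\rho)$. In both parts, $\rho L$ and $\rho y_0$ are bounded below by positive absolute constants. This $\delta$ is therefore admissible for all $p\le c$, and $\lambda_{\max}(R_k)>1/\delta$ with probability at least $p$.

**Part 1.** Take $r=k$ and $l=\lfloor k\sqrt\eta/4\rfloor$, and let $c_1,C_1,l_0$ be the constants of Lemma 6(1). If $C$ is large enough, then $l\ge l_0$ and $l\asymp k\sqrt\eta$. Also $2l\le k/2$.

Apply Lemma 6(1) to $l$ and to $2l$. With probability at least $1/2$, at least $l$ of the $\omega_j$ lie in $[c_1l^2/k,\,4C_1l^2/k]$. So Lemma 3 applies with
$$y_0=\frac{c_1l^2}k,\qquad L=\frac{4C_1l^2}k,\qquad\rho=\frac{k}{l\sqrt{c_1}},\qquad\kappa=\frac{\sqrt{c_1}}{8C_1}.$$
Here $\rho L\ge\rho y_0\ge\sqrt{c_1}$. We obtain $y\asymp\eta k$ and $1/\delta\asymp1/(p\sqrt\eta)$.

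Set $b=\frac{1+\eta}{\eta(d-y)}$, $B_0=bI$ and $A=B_0+R_0$. The eigenvalues of $A$ are $b+1/y$ and $b/(1+\eta)$, so $0\prec B_0\preceq(1+\eta)A$. As $d\to\infty$,
$$\operatorname{Tr}A\to\frac ky+\frac1\eta\asymp\frac1\eta,\qquad\|A\|\to\frac1y\le\frac1{2\delta}.$$
For large $d$, the event $\lambda_{\max}(R_k)>1/\delta$ therefore implies
$$-\lambda_{\min}(B_k)\ge\lambda_{\max}(R_k)-\|A\|\ge\frac1{3\delta}\asymp\frac{\sqrt\eta\operatorname{Tr}A}{p}.$$
Finally, $\|R_k\|\ge-\lambda_{\min}(B_k)$ because $A\succ0$.

**Part 2.** Take $r=q$. Since
$$\mathbb E\sum_j(\omega_j-k)^2=\mathbb E\|GG^\top-kI\|_F^2=q(q+1)k\le2q^2k,$$
the expected number of $\omega_j$ within $2\sqrt{qk}$ of $k$ is at least $q/2$.

Take $y_0=k-2\sqrt{qk}\in[k/2,k]$ and $L=4\sqrt{qk}$. Then $\sqrt{q/k}\le\rho\le\sqrt{2q/k}$, so $4\le\rho L\le6q$ and $\rho y_0\ge2$. Lemma 3 applies with $\kappa=1/12$. It gives $\|R_k\|>1/\delta\asymp\sqrt{q/k}/p$ with probability at least $p$, while $T\le2$ for large $d$.

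Replacing $R_0$ by $-R_0$ negates every $R_k$ and gives an instance with exactly $q$ negative eigenvalues.

**Part 3.** Fix a small $\xi>0$, and take $r=k$ and $y=\xi/k$ in (8). By (9),
$$\mathbb P\big(\|R_k\|>k/\xi^2\big)\ge\mathbb P\big(|k\omega_{\min}^{(d)}-\xi|<\xi^2\big).$$
Let $d\to\infty$ and then $k\to\infty$. By Lemma 6(2), the right side tends to $\int_{\xi-\xi^2}^{\xi+\xi^2}\psi$. This integral equals $(1+o(1))\xi^{3/2}$ as $\xi\to0$.

On the other hand, $\sqrt{T_+T_-}\to k/\sqrt\xi$ as $d\to\infty$, while $\|R_0\|$ and $8T/k$ are $\mathcal O(k/\xi)$. The threshold $k/\xi^2$ thus corresponds in (2) and (3) to $t=(1-\mathcal O(\xi))k/\xi^2$. In the same limit, both upper bounds tend to $(1+\mathcal O(\xi))\xi^{3/2}$. Letting $\xi\to0$ proves the claim. ∎

## C PROOFS FOR SECTION 5

*Proof of Proposition 1.* Fix $k$ and let $d\to\infty$. We show by induction that the error relative to the current target has the form
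$$R=\zeta e_1e_1^\top+I/d+F,$$
where $\|F\|_*\to0$ in probability. Here $\zeta$ is a function of the first coordinates of the past directions and does not depend on $d$. Initially, $\zeta=1$ and $F=0$.

Let $s$ be the next direction and put $g=e_1^\top s$. Since $s$ is independent of $F$, we have $\mathbb E_s\|Fs\|^2\le\|F\|_*^2$ and $\mathbb E_s|s^\top Fs|\le\|F\|_*$. Therefore
$$\|Rs-\zeta ge_1\|\to0,\qquad s^\top Rs-(1+\zeta g^2)\to0$$
in probability. Almost surely $1+\zeta g^2\ne0$. So the update preserves the stated form and replaces $\zeta$ by $\zeta/(1+\zeta g^2)$. That is, it adds $g^2$ to $1/\zeta$.

The switch of target subtracts $2/k$ from $\zeta$. Thus $\|A'-B_{2k}\|\to|\zeta|$ in probability, where
$$\frac1\zeta=\Big(\frac1{1+\chi}-\frac2k\Big)^{-1}+\chi'$$
and $\chi,\chi'$ are independent $\chi^2_k$ variables. As $k\to\infty$, expanding around $\chi=k$ gives
$$1/\zeta=(\chi-k)+(\chi'-k)+\mathcal O_P(1).$$
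By the central limit theorem, $1/(\zeta\sqrt k)\to2Z$ in distribution. ∎

*Proof of Theorem 3.* The reduction of Section 3.2 applies to (5) as well. Put $Q_k=H-\mathrm iSS^\top/\sigma$. For $u\in\mathbb C^n$,
$$\operatorname{Im}(u^*Q_ku)=-\|S^\top u\|^2/\sigma. \tag{10}$$
If $Q_ku=0$, then $S^\top u=0$, hence $Hu=0$ and $u=0$. So every $Q_k$ is invertible. By the determinant lemma and the Sherman–Morrison formula, the denominators in (5) are nonzero and $R_k=Q_k^{-1}$.

Put $\mu=16\sigma/k$. Let block 1 consist of the coordinates with $|\lambda_i|>\mu$, of which there are at most $k/16$. Let block 2 consist of the rest, and let $\Lambda$ be the corresponding block of $R_0$. Split the rows of $S$ accordingly. By Lemma 5(2,3) with $z=\sqrt k/4$, with probability at least $1-2e^{-k/32}$,
$$\|S_1^\top v\|\ge\tfrac12\sqrt k\,\|v\|\ \text{ for all }v,\qquad\big\||\Lambda|^{1/2}S_2\big\|\le6\sqrt\sigma.$$

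Work on this event. Let $u$ be a complex unit vector, and put $f=Q_ku$ and $\phi=\|f\|$. We claim that $\mu\phi\ge1/512$, and to prove it we may assume $\mu\phi\le1$. By (10), $\|S^\top u\|\le\sqrt{\sigma\phi}$.

The second block of $f=Q_ku$ reads $\Lambda^{-1}u_2=f_2+\mathrm iS_2S^\top u/\sigma$. Multiplying by $|\Lambda|^{1/2}$ gives
$$\big\||\Lambda|^{-1/2}u_2\big\|\le\sqrt\mu\,\phi+6\sqrt\phi\le7\sqrt\phi.$$
It follows that $\|u_2\|\le7\sqrt{\mu\phi}$ and $\|S_2^\top u_2\|\le42\sqrt{\sigma\phi}$. Hence
$$\|u_1\|\le\frac2{\sqrt k}\|S^\top u-S_2^\top u_2\|\le\frac{43}2\sqrt{\mu\phi}.$$
Thus $1=\|u_1\|^2+\|u_2\|^2\le512\mu\phi$, which proves the claim. We conclude that
$$\|A-\operatorname{Re}B_k\|\le\|Q_k^{-1}\|\le512\mu=2^{13}\sigma/k.\qquad∎$$

## D THE KEY LEMMA FOR APPENDIX B

**Lemma 4.** *Let $a\perp b$ be fixed vectors, let $\Omega=ab^\top-ba^\top$, and let $J$ be a bounded interval. Put*
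$$N=\#\{l:x_l\in J\},\qquad Y=\sum_{l:\,x_l\in J}|u_l^\top H\Omega u_l|.$$
*Then*
$$\mathbb EY\le\frac{|J|}\pi\|a\|\|b\|,\qquad\mathbb E[NY]\le\frac{|J|}\pi\|a\|\|b\|\,(\mathbb EN+4).$$

*Proof.* By homogeneity, take $\|a\|=\|b\|=1$. Then $e^{\theta\Omega}$ is a rotation through angle $\theta$ in the plane of $a$ and $b$. Fix $U$, and set
$$U_\theta=e^{\theta\Omega}U,\qquad M(\theta)=U_\theta^\top HU_\theta.$$

**Step 1: velocities.** By Lemma 7, the eigenvalues $x_l(\theta)$ and an orthonormal eigenbasis of $M(\theta)$ can be chosen analytic in $\theta$. Two eigenvalue branches either coincide or meet at finitely many points of $[0,2\pi]$. Away from these points, every unit eigenvector $v$ for $x_l(\theta)$ extends to an analytic unit eigenvector along that branch. Differentiating $v^\top Mv$ gives
$$x_l'(\theta)=v^\top M'(\theta)v=2u^\top H\Omega u,\qquad u=U_\theta v.$$
By change of variables on the intervals where each branch is monotone,
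$$\int_0^{2\pi}Y(U_\theta)\,d\theta=\frac12\int_J\#\{(l,\theta):0\le\theta<2\pi,\ x_l(\theta)=x\}\,dx. \tag{11}$$

**Step 2: at most four crossings.** Use an orthonormal basis of $\mathbb R^n$ that begins with $a,b$, and consider the maximal minors of $U_\theta$. A minor containing both or neither of the first two rows does not depend on $\theta$. A minor containing exactly one of them is linear in $(\cos\theta,\sin\theta)$.

By Cauchy–Binet,
$$\prod_l\big(x_l(\theta)-x\big)=\det\big(U_\theta^\top(H-xI)U_\theta\big)$$
is a quadratic form in these minors. It is therefore a trigonometric polynomial of degree at most two. If $x$ is not an eigenvalue of $M(0)$, this polynomial is nonzero and has at most four zeros in $[0,2\pi)$, counted with multiplicity. Each pair $(l,\theta)$ in (11) contributes at least one to that count. Hence
$$\int_0^{2\pi}Y(U_\theta)\,d\theta\le2|J|. \tag{12}$$

**Step 3: averaging.** Each $U_\theta$ has the same law as $U$. Taking expectations in (12) and dividing by $2\pi$ gives $\mathbb EY\le|J|/\pi$.

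For the second bound, observe that all the forms $M(\theta)$ agree on the subspace $\{v:Uv\perp a,b\}$, which has codimension at most two. By Cauchy interlacing, $N(U_\theta)$ differs by at most two from the number of eigenvalues in $J$ of this common compression. So $N(U_\theta)\le N(U)+4$ for every $\theta$. Together with (12), this gives
$$\mathbb E[NY]=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}N(U_\theta)Y(U_\theta)\,d\theta\le\frac{|J|}\pi(\mathbb EN+4).\qquad∎$$

## E TECHNICAL LEMMAS

The following published results are used without proof.

**Lemma 5.** *Let $S$ be an $n\times k$ standard Gaussian matrix, let $g\sim\mathcal N(0,I_n)$, and let $z>0$. Each of the following statements fails with probability at most $e^{-z^2/2}$.*

1. *For a fixed nonempty closed subset $K$ of the unit sphere,*
$$\min_{u\in K}\|S^\top u\|>\frac k{\sqrt{k+1}}-\mathbb E\max_{u\in K}g^\top u-z$$
(Gordon, 1988, Corollary 1.2, with Gaussian concentration).
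2. *If $n\le k$, then $\sigma_{\min}(S)\ge\sqrt k-\sqrt n-z$* (Davidson & Szarek, 2001, Theorem II.13).
3. *For a fixed matrix $D$, $\|DS\|\le\|D\|_F+(\sqrt k+z)\|D\|$* (Halko et al., 2011, Propositions 10.1 and 10.3).

**Lemma 6.** *Let $G$ be a $k\times k$ standard Gaussian matrix.*

1. *There are absolute constants $0<c_1\le C_1$ and $l_0\ge1$ such that, for $l_0\le l\le k/2$, the $l$-th smallest eigenvalue of $GG^\top$ lies in $[c_1l^2/k,\,C_1l^2/k]$ with probability at least $3/4$* (Szarek, 1991; see also Wei, 2016, Corollary 1.11).
2. *As $k\to\infty$, $k\lambda_{\min}(GG^\top)$ converges in distribution to the law on $(0,\infty)$ with density*
$$\psi(x)=\frac{1+\sqrt x}{2\sqrt x}\,e^{-x/2-\sqrt x}$$
(Edelman, 1988).

**Lemma 7** (Rellich; see Kato, 1966, Chapter II, §6). *A real symmetric matrix that depends analytically on one real parameter has eigenvalues and an orthonormal eigenbasis that can be chosen analytic in that parameter.*
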